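# A derivative-free algorithm with doubly logarithmic evaluation complexity for convex inequalities of finite type

Claude

*Autonomous unpublished manuscript*

**Abstract** Liuzzi and Lucidi proved finite termination of a derivative-free method on strictly feasible systems of smooth convex inequalities. Cutting-plane methods solve such systems with a number of evaluations proportional to $\ln(1/\varepsilon)$, where $\varepsilon$ is the Slater margin. We reduce this to $\ln\ln(1/\varepsilon)$ for convex functions of finite type on a bounded polyhedron, a class that contains every convex polynomial and every convex real-analytic function. The bound is global, is polynomial in the numbers of variables and inequalities and in the parameters of the type, and involves no error bound or curvature constant. Its dependence on $\varepsilon$ is optimal for deterministic algorithms. Without Slater's condition, the same cost gives a point with violation at most $\varepsilon$ or establishes infeasibility. Feasible convex programs in this class are solved to tolerance $\varepsilon$, in the objective and in the constraints, with $O((\ln\ln(1/\varepsilon))^2)$ evaluations. We assume that the constants of the class are known and that exact values of the individual functions are available near the polyhedron. Only evaluations are counted.

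**Keywords** Derivative-free methods · Convex inequality systems · Finite termination · Evaluation complexity

## 1 Introduction

The problem studied here is to find $x\in\mathbb R^n$ such that

$$g(x)\le 0,\qquad Ax\le b, \tag{1}$$

where the components of $g=(g_1,\dots,g_m)$ are convex and are accessible only through their values. The polyhedron $\mathcal D=\{x:Ax\le b\}$ is known and bounded. Let $\mathcal F$ be the solution set of (1), and put

$$f(x)=\max_j g_j(x),\qquad f^*=\min_{x\in\mathcal D}f(x).$$

Liuzzi and Lucidi [12] applied the smoothing method of [13] to (1). In the convex case they proved that it stops at an exact solution if the *margin* $\varepsilon=-f^*$ is positive. Their argument is by contradiction, and it leaves open how many evaluations are needed as the margin tends to zero.

The literature offers two kinds of answer. Cutting-plane methods are global and need only convexity. Protasov's method [16] uses $O(n^2\ln(n+1)\ln(1/\varepsilon))$ values, and for nonsmooth functions the factor $n^2$ is necessary up to logarithms [9, 21]. The factor $\ln(1/\varepsilon)$ is unavoidable in convex minimization [14], even when the gradient is Lipschitz continuous [6, 15]. The polynomial-time algorithm for convex polynomials in [19] also relies on cutting planes.

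Newton-type methods need only $O(\ln\ln(1/\varepsilon))$ steps, but they are local and require regularity. Typical hypotheses are a constraint qualification [17], a Hölderian error bound with a large enough exponent [10], or uniform convexity of a degree matched by the order of the method [5, 20]. Convex systems can be far from satisfying any of these. For even $d$, the standard example

$$x_1^d\le 0,\qquad x_i^d\le x_{i-1}\quad(i=2,\dots,n)$$

has no error bound with exponent larger than $d^{-n}$. A polynomial system of degree $d$ can be recovered by interpolation, but this takes $\binom{n+d}{d}$ evaluations.

We show that the Newton count can be attained globally without such regularity. Our hypothesis is that each $g_j$ is of *type* $(d,M)$, as defined in Sect. 2. Convex polynomials of degree $d$ are of type $(d,0)$, and every convex analytic function is of some type. Suppose that the functions can be evaluated within distance $3r$ of $\mathcal D$, and that $L$ bounds them and their derivatives up to order $d+2$ there. We prove that a system with margin $\varepsilon$ is solved exactly with

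$$\mathrm{poly}\bigl(n,m,d,M,\ln(1/r)\bigr)\cdot\ln\ln(16L/\varepsilon)$$

evaluations. To our knowledge, no bound polynomial in $n,m,d$ and sublogarithmic in $1/\varepsilon$ was known, even for polynomials. The result concerns exact values, and we make no claim about arithmetic cost or numerical precision.

The proof studies the sets on which $g_j$ stays within $h$ of its tangent plane at a solution. Away from polynomially many values of $\ln h$, these sets shrink in a self-similar way. One can then compute a family of planes, one of which is very close to the tangent plane at the unknown solution. The exceptional values cannot be foreseen. They are passed by expanding and contracting stepsizes, as in direct search, with the steps taken in $\ln h$.

Several ingredients are classical. Lemmas 1 and 2 are quantitative forms of estimates of Bruna, Nagel and Wainger [4]. Schulz [18] described the weighted homogeneous structure of a convex function of finite type at a point. The use of derivatives to locate multiple zeros is the idea behind deflation [11]. Lemma 3 follows the rounding idea of [2], and Lemma 4 adapts the method of centres of gravity (see [14]).

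Section 2 states the assumptions and the basic estimates. Section 3 constructs the local models (Propositions 2 and 3). Section 4 describes the algorithm and proves the main results (Theorems 1 and 2). Section 5 gives the lower bound.

We close with some notation. The Euclidean norm is $|\cdot|$, its closed unit ball is $\mathcal B$, and $\partial_v$ is the derivative along $v$. For a scalar function $g$ we put

$$\ell_c(x)=g(c)+\nabla g(c)^\top(x-c),\qquad D(x,c)=g(x)-\ell_c(x).$$

For $g_j$ we write $\ell_{j,c}$ and $D_j$.

## 2 Definitions and assumptions

Fix $r>0$ and an integer $d\ge2$. Let $\Omega_i=\mathcal D+ir\mathcal B$ and $\Omega=\Omega_3$. We scale the variables so that $\Omega$ has diameter at most one. An *evaluation* returns the exact vector $g(x)$ at a point $x\in\Omega$.

**Assumption 1** The set $\mathcal D$ is nonempty and bounded. Each $g_j$ is convex on $\Omega$ and of class $C^{d+2}$ near $\Omega$. Moreover, $|\partial_v^kg_j|\le L$ on $\Omega$ for $|v|=1$ and $0\le k\le d+2$.

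**Definition 1** A function $g$ is of *type* $(d,M)$ if, for all $x\in\Omega$ and $|v|=1$,

$$|\partial_v^{d+1}g(x)|+|\partial_v^{d+2}g(x)|\le M J_x(v),\qquad J_x(v):=\sum_{k=2}^d|\partial_v^kg(x)|. \tag{2}$$

**Assumption 2** Each $g_j$ is of type $(d,M)$.

Both assumptions are in force throughout, and the algorithm is given $d,M,L,r$. By homogeneity, (2) also holds for $|v|\le1$. It is preserved when $g$ is multiplied by a positive number or an affine function is added. In contrast with the usual notion of finite type, $g$ may be affine along lines. For $d=2$ the condition is close to Bach's variant of self-concordance [1].

**Proposition 1** *A polynomial of degree at most $d$ is of type $(d,0)$. If $g$ is real-analytic near $\Omega$, then for every sufficiently large $d$ it is of type $(d,M)$ for some $M$.*

*Proof* The first claim is clear. For the second, the functions $\phi_k(x,v)=\partial_v^kg(x)$ extend holomorphically to one complex neighbourhood of the compact set $\Omega\times\{|v|=1\}$. An increasing sequence of coherent ideal sheaves is stationary over every compact set [7, Ch. 5]. Hence, for large $d$, the functions $\phi_{d+1}$ and $\phi_{d+2}$ are locally combinations of $\phi_2,\dots,\phi_d$ with holomorphic coefficients. A finite cover gives (2). □

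We use two conventions. First, put

$$q=n+d+M+\ln(1/r),$$

and let $C$ denote absolute constants, which may differ between occurrences. A number is *moderate* if it is at most $\exp(q^C)$. We write $\alpha\lesssim\beta$ if $\alpha\le K\beta$ for a moderate $K$ depending only on $q$. We write $\alpha\asymp\beta$ if this holds in both directions. Substitution shows that a triangular matrix of order at most $n$, with entries of modulus at most $K\ge1$ and diagonal entries of modulus at least $1/K$, has an inverse of norm at most $(2K)^{2n}$.

Second, to *compute* a derivative means to approximate it by a divided difference. We need only $\partial_v^kg$ and $\nabla\partial_v^{k-1}g$ for $k\le d$, and partial derivatives of order at most three, at points of $\Omega_2$. By Assumption 1, any prescribed accuracy is reached with a small enough known spacing. This takes $O(d)$ evaluations per scalar, whatever the accuracy.

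From here to the end of Sect. 3, $g$ denotes a single component.

**Lemma 1** *Let $x,x+v\in\Omega$.*

(i) *If $\ell$ is affine and $|g-\ell|\le h$ on $[x,x+v]$, then $|\partial_v(g-\ell)(x)|+J_x(v)\lesssim h$.*

(ii) *$D(x+v,x)\asymp J_x(v)$.*

*Proof* By (2), the function $\Psi(\tau)=J_{x+\tau v}(v)$ satisfies $|\Psi'|\le(M+1)\Psi$ almost everywhere. Hence $\Psi\le e^{M+1}\Psi(0)$ on $[0,1]$, which gives the upper bound in (ii).

Let $p$ be the Taylor polynomial of degree $d$ of $(g-\ell)(x+\tau v)$ at $\tau=0$. For $\tau_0\le1$, Markov's inequality on $[0,\tau_0]$ gives

$$|p'(0)|+\Psi(0)\le d\,(2d^2/\tau_0)^d\bigl(h+Me^{M+1}\Psi(0)\tau_0^{d+1}\bigr).$$

With $1/\tau_0=2d(2d^2)^d(M+1)e^{M+1}$, the coefficient of $\Psi(0)$ on the right is at most $1/2$. This proves (i). The lower bound in (ii) follows by taking $\ell=\ell_x$ and $h=D(x+v,x)$. □

The shape of the set $\{x:D(x,c)\le h\}$ is described by the homogeneous function

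$$\nu_{c,h}(v)=\max\Bigl\{|v|,\ \max_{2\le k\le d}\bigl(|\partial_v^kg(c)|/h\bigr)^{1/k}\Bigr\}.$$

Note that $\nu_{c,Kh}\le\nu_{c,h}\le K^{1/2}\nu_{c,Kh}$ for $K\ge1$.

**Lemma 2** *Let $c\in\Omega_2$, $x,y\in\Omega$, $h>0$ and $\nu=\nu_{c,h}$.*

(i) *If $D(x,c)\le h$, then $\nu(x-c)\lesssim1$. If $\nu(x-c)\le R$ with $R\ge1$, then $D(x,c)\lesssim R^dh$.*

(ii) *The norm with unit ball $E=\{v:|v|\le r,\ D(c\pm v,c)\le h\}$ is $\asymp\nu$.*

(iii) *If $D(x,c)\le h$ and $D(y,c)\le h$, then $D(y,x)\lesssim h$.*

(iv) *If $x\in\Omega_2$ and $D(x,c)\le h$, then $\nu_{x,h}\asymp\nu$ and*

$$|\partial_{v_1}\cdots\partial_{v_k}(g-\ell_c)(x)|\lesssim h\,\nu(v_1)\cdots\nu(v_k),\qquad 0\le k\le d+2.$$

*Proof* Point (i) follows from Lemma 1(ii). It shows that $\nu\lesssim1$ on $E$. Conversely, $\nu(v)\le R\le r$ implies $J_c(\pm v)\le dR^2h$, so that $v\in E$ when $1/R$ is a large enough moderate number. This proves (ii). For (iii), apply Lemma 1 on $[x,y]$, where $0\le g-\ell_c\le h$.

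Point (iv). Let $v\in E$ and $u=x-c+v$. The point $c+u/2$ is the midpoint of $x$ and $c+v$, so $D(c+u/2,c)\le h$. Therefore

$$D(x+v,c)\lesssim J_c(u)\le2^dJ_c(u/2)\lesssim h.$$

Lemma 1(i) on $[x,x+v]$, together with (2), gives $|\partial_v^k(g-\ell_c)(x)|\lesssim h$ for $k\le d+2$. Polarization and (ii) yield the stated bound, and also $\nu_{x,h}\lesssim\nu$. Since $D(c,x)\lesssim h$ by (iii), the roles of $x$ and $c$ can be exchanged. □

**Lemma 3** *For $c\in\Omega_1$ and $h>0$, a Euclidean norm $\asymp\nu_{c,h}$ can be found with $q^C$ evaluations.*

*Proof* We construct vectors $y_i,a_i$ for $i=1,\dots,n$. Take a unit vector $v$ orthogonal to $a_1,\dots,a_{i-1}$. Computing the derivatives $\partial_v^kg(c)$ with error at most $h$ determines $\nu(v)$ within a factor two. We can thus find a multiple $y_i\in E$ of $v$ with $\nu(y_i)\gtrsim1$. By convexity and Lemma 1(ii), the vector

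$$\bar a_i=y_i+h^{-1}\bigl(\nabla g(c+y_i)-\nabla g(c)\bigr)$$

satisfies $\bar a_i^\top y_i\ge|y_i|^2+D(c+y_i,c)/h\ge1/K$ for a moderate $K$. Compute $a_i$ with $|a_i-\bar a_i|\le1/(2K)$.

By Lemma 2(iv), $|a_i^\top u|\lesssim\nu(u)$ for all $u$. The triangular matrix $(a_i^\top y_l)$ therefore has an inverse of moderate norm. For $u=\sum\alpha_ly_l$ we obtain

$$\nu(u)\lesssim\sum_l|\alpha_l|\lesssim\Bigl(\sum_i(a_i^\top u)^2\Bigr)^{1/2}\lesssim\nu(u).$$

The third expression is the required norm. □

## 3 Local approximation and preliminary results

Fix a point $x^*\in\mathcal D$, which is used only in the analysis. Put

$$\nu_t=\nu_{x^*,e^t},\qquad W=\{0\}\cup\{1/k:2\le k\le d\}.$$

For $v\ne0$, the function $t\mapsto\ln\nu_t(v)$ is convex and piecewise linear, with slopes in $-W$.

**Definition 2** The level $t$ is *$(s,\delta)$-regular* if there are a basis $\varphi_1,\dots,\varphi_n$ and weights $w_i\in W$ such that, for all $y\ne0$ and $\tau\in\{-s,0,s\}$,

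$$e^{-\delta s}\le\frac{\nu_{t+\tau}(\sum_iy_i\varphi_i)}{(\sum_ie^{-2\tau w_i}y_i^2)^{1/2}}\le e^{\delta s}.$$

The next result shows that regularity fails only near a few levels.

**Proposition 2** *For each $\delta\in(0,1)$ there is a set $Z\subset\mathbb R$ of at most $2n/\delta$ points such that $t$ is $(s,\delta)$-regular whenever $s\ge q^C/\delta$ and $[t-s,t+s]\cap Z=\emptyset$.*

*Proof* By Lemma 3 there are Euclidean norms $\|\cdot\|_t\asymp\nu_t$. Let $V(t)=\ln\operatorname{vol}\{\nu_t\le1\}$. For a basis $\varphi$, let $H_t\ge1$ be the product of the lengths $\|\varphi_i\|_t$ divided by the volume that the basis spans in this norm. Then

$$\ln H_t=V(t)+\sum_i\ln\nu_t(\varphi_i)-\ln|\det\varphi|+O(q^C).$$

Let $t=\alpha t_1+(1-\alpha)t_2$ with $0<\alpha<1$, and write $\Delta\psi=\alpha\psi(t_1)+(1-\alpha)\psi(t_2)-\psi(t)$. Choose $\varphi$ orthogonal for both $\|\cdot\|_{t_1}$ and $\|\cdot\|_{t_2}$, so that $H_{t_1}=H_{t_2}=1$. We get

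$$-\Delta V=\ln H_t+\sum_i\Delta\ln\nu_\cdot(\varphi_i)+O(q^C). \tag{3}$$

All the terms on the right, except the last, are nonnegative. Hence the least concave majorant $\bar V$ of $V$ satisfies $\bar V-V\le q^C$. Since $V$ is nondecreasing and $(n/2)$-Lipschitz on $\mathbb R$, the right derivative $\bar V'$ takes values in $[0,n/2]$.

Put $\gamma=\delta/3$, and let $Z$ be the set of jumps of the monotone function $\lfloor\bar V'/\gamma\rfloor$. Suppose that $[t-s,t+s]$ misses $Z$, and take $t_1=t-s$, $t_2=t+s$. Then $-\Delta\bar V\le\gamma s/2$. For $s\ge q^C/\delta$, each nonnegative term in (3) is therefore at most $\gamma s$.

Normalize $\nu_t(\varphi_i)=1$, and let $-w_i$ be the right derivative of $\ln\nu_\cdot(\varphi_i)$ at $t$. The two numbers $\ln\nu_{t\pm s}(\varphi_i)\pm sw_i$ are nonnegative by convexity, and their sum is at most $2\gamma s$. Moreover, at each of the three levels,

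$$H^{-1}\max_i|y_i|\,\|\varphi_i\|\le\Bigl\|\sum_iy_i\varphi_i\Bigr\|\le\sum_i|y_i|\,\|\varphi_i\|,$$

because the distance of $\varphi_i$ from the span of the other vectors is at least $\|\varphi_i\|/H$. The logarithm of the ratio in Definition 2 thus has modulus at most $2\gamma s+q^C\le\delta s$. □

The following procedure builds a model of $g$ from a point $\bar x\in\mathcal D$. It uses $q^C$ evaluations.

> **Model Step** $(g,\bar x,h,s)$.
>
> Replace $g$ by $g/h$. In items 2 and 4, compute derivatives with error at most $e^{-s}$.
>
> 1. Find Euclidean norms $\|\cdot\|'\asymp\nu_{\bar x,1}$ and $\|\cdot\|''\asymp\nu_{\bar x,e^s}$. Take a basis $e_1,\dots,e_n$ that is orthonormal for the first and orthogonal for the second, with $\|e_i\|''$ nondecreasing. Let $w_i$ be the element of $W$ nearest to $-s^{-1}\ln\|e_i\|''$, rounding ties upwards. Let $p$ be the number of positive $w_i$, and put $k_i=1/w_i$ for $i\le p$. Put $X=\operatorname{span}\{e_i:w_i=1/2\}$.
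> 2. For $i=1,\dots,p$, choose $v_i\in\operatorname{span}\{e_1,\dots,e_i\}$ with $\|v_i\|'=1$ and $\omega_l^\top v_i=0$ for all $l<i$. Compute $\omega_i\approx\nabla\partial_{v_i}^{k_i-1}g(\bar x)$. Compute $\beta_i\approx\partial_{v_i}^{k_i-1}g(\bar x)$ if $k_i>2$, and put $\beta_i=0$ otherwise.
> 3. Solve the equations $\beta_i+\omega_i^\top(c-\bar x)=0$, $i\le p$, for $c\in\bar x+\operatorname{span}\{v_1,\dots,v_p\}$. Put $\Xi=\{c+u:u\in X,\ \|u\|'\le e^{s/20}\}$. If the system is singular or $\Xi\not\subset\Omega_1$, report failure.
> 4. Compute the cubic Taylor polynomial of $g$ at $c$. For $\xi\in\Xi$, let $a_\xi$ be $h$ times the tangent plane of this polynomial at $\xi$.

At a regular level, these planes are far more accurate than the tangent plane at $\bar x$.

**Proposition 3** *For every moderate $K_1\ge1$ there is $\delta=q^{-C}$ with the following property. Let $P\subset\mathcal D$ contain $x^*$ and $\bar x$, and let $D(\cdot,x^*)\le K_1h$ on $P$. Suppose that $s\ge1/\delta$ and that $\ln h$ is $(s,\delta)$-regular. Then the Model Step does not fail and, with $\eta=he^{-s/(2d^2)}$,*

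(i) *$|a_\xi-\ell_\xi|\le\eta$ on $P$ for every $\xi\in\Xi$;*

(ii) *$|a_{\xi^*}-\ell_{x^*}|\le\eta$ on $P$ for some $\xi^*\in\Xi$.*

*Proof* We may take $h=1$. Put $G=g-\ell_{x^*}$ and $\zeta=e^{-s/d^2}$.

In this proof, $\alpha\preceq\beta$ and $\alpha=O(\beta)$ both mean $|\alpha|\le\exp(q^C\delta s)\beta$, with $C$ independent of $\delta$ and $s$. Since $\delta s\ge1$, this absorbs moderate factors. Finitely many constants $C$ occur, so $\delta=q^{-C}$ can be chosen to make every hidden factor smaller than $\zeta^{-1/20}$. We may then assume that a quantity $O(\zeta)$ is smaller than $r$ and than $\zeta^{1/2}=\eta$. Likewise, a quantity $O(\zeta^{1/2})$ is negligible against one that is $\succeq1$.

Let $\|\cdot\|$ be the norm in which the basis of Definition 2 is orthonormal. Let $Y_w$ be the span of the basis vectors of weight $w$, let $\pi_w$ be the orthogonal projection onto $Y_w$, and put $Y_+=\bigoplus_{w>0}Y_w$. Lemma 2(i) and (iv) show that, if $\tau\in\{-s,0,s\}$, $x\in\Omega_1$ and $\nu_\tau(x-x^*)\preceq1$, then

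$$|\partial_{u_1}\cdots\partial_{u_k}G(x)|\preceq e^\tau\nu_\tau(u_1)\cdots\nu_\tau(u_k),\qquad0\le k\le d+2. \tag{4}$$

*Step 1: the weights.* By Lemma 2(iv), $\|\cdot\|'\asymp\nu_0$ and $\|\cdot\|''\asymp\nu_s$. By the Courant–Fischer theorem, the numbers $\|e_i\|''$ agree up to hidden factors with the ordered numbers $e^{-sw}$, where $w$ runs through the weights of Definition 2. Distinct elements of $W$ differ by at least $1/d^2$, so the Model Step recovers these weights exactly. For $v\in\operatorname{span}\{e_1,\dots,e_i\}$ it follows that

$$\nu_s(v)\preceq e^{-sw_i}\|v\|,\qquad\|\pi_wv\|\preceq\zeta\|v\|\quad(w<w_i). \tag{5}$$

*Step 2: a reference point.* Let $x^\circ=x^*+\pi_0(\bar x-x^*)$. Then $\bar x-x^\circ\in Y_+$ and $\|\bar x-x^\circ\|\preceq1$. For $u\in Y_+$ we have

$$|u|\le\nu_s(u)\preceq e^{-s/d}\|u\|\le\zeta^2\|u\|. \tag{6}$$

In particular, $[x^\circ,\bar x]\subset\Omega_1$. Since $x^\circ-x^*\in Y_0$, estimate (4) applies at $x^\circ$ with all three values of $\tau$. If each $u_i$ is a unit vector in one of the spaces $Y_w$, and their weights add up to $\bar w$, then

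$$|\partial_{u_1}\cdots\partial_{u_k}G(x^\circ)|\preceq e^{-s|1-\bar w|}. \tag{7}$$

Let $v\in Y_{1/k}$ with $\|v\|=1$. Lemma 2(iv) gives $\nu_{x^\circ,1}(v)\succeq1$. By (6) and (7), every term in the definition of $\nu_{x^\circ,1}(v)$ is $O(\zeta)$, except the one of order $k$. Hence

$$|\partial_v^kG(x^\circ)|\succeq1. \tag{8}$$

*Step 3: convexity makes $\partial_v^{k-1}G$ nearly affine.* Keep this $v$, and take $x\in[x^\circ,\bar x]$ and $u\in Y_+$ with $\|u\|=1$. For $|\tau|\le1/\zeta$, (6) shows that $x+\tau v\in\Omega_1$ and $\nu_s(x+\tau v-x^*)\preceq1$. On this interval

$$\psi(\tau)=\partial_u^2G(x+\tau v)\ge0.$$

Estimate (4) at level $0$ gives $\psi^{(i)}(0)=O(1)$ for $i<k$. At level $s$ it gives $\psi^{(k)}(\tau)=O(\zeta^4)$.

When $x=x^\circ$ and $u=v$, Taylor's formula and (7) give

$$\psi(\pm1)=(\pm1)^k\,\partial_v^kG(x^\circ)/(k-2)!+O(\zeta).$$

By (8), $k$ must be even. For general $x$ and $u$, we can therefore choose $\tau=\pm1/\zeta$ so that the Taylor term of order $k-1$ is nonpositive. From $\psi(\tau)\ge0$ we obtain

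$$|\psi^{(k-1)}(0)|\,\zeta^{1-k}\preceq\zeta^{2-k}+\zeta^{4-k}.$$

Thus the Hessian of $\partial_v^{k-1}G$, restricted to $Y_+$, is $O(\zeta)$ along $[x^\circ,\bar x]$. We integrate along this segment and use $\partial_v^{k-1}G(x^\circ)=O(\zeta)$, which follows from (7). The result is

$$\partial_u\partial_v^{k-1}G(\bar x)=\partial_u\partial_v^{k-1}G(x^\circ)+O(\zeta), \tag{9}$$

$$\partial_v^{k-1}G(\bar x)+\nabla\partial_v^{k-1}G(\bar x)^\top(x^\circ-\bar x)=O(\zeta). \tag{10}$$

*Step 4: each $v_i$ is close to $Y_{w_i}$.* Put $\hat v_i=\pi_{w_i}v_i$, $\epsilon_0=\zeta$ and $\epsilon_i=\max\{\epsilon_{i-1},\|v_i-\hat v_i\|\}$.

Suppose that $\epsilon_l\le\zeta^{1/2}$, so that $1\preceq\|\hat v_l\|\preceq1$. Derivatives of $g$ and $G$ of order at least two coincide. By (4), replacing $v_l$ by $\hat v_l$ changes $\omega_l^\top u$ by $O(\epsilon_l\|u\|)$ and $\beta_l$ by $O(\epsilon_l)$. The differencing errors obey the same bounds. Hence (4), (7), (8) and (9) give

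$$|\omega_l^\top u|\preceq\|u\|\ \ (u\in\mathbb R^n),\qquad|\omega_l^\top v_l|\succeq1,\qquad|\omega_l^\top u|\preceq\epsilon_l\|u\|\ \ (u\in Y_w,\ w\ne0,w_l). \tag{11}$$

Now assume $\epsilon_{i-1}\le\zeta^{1/2}$. Let $F=\bigoplus_{w>w_i}Y_w$ and $i'=\dim F$, so that $i'<i$. The matrix $(\omega_l^\top v_{l'})_{l,l'\le i'}$ is triangular, and by (11) its inverse has norm $O(1)$. The same is true of its small perturbation $(\omega_l^\top\hat v_{l'})$. Thus $\hat v_1,\dots,\hat v_{i'}$ is a basis of $F$, and

$$\|u\|\preceq\max_{l\le i'}|\omega_l^\top u|\qquad(u\in F).$$

By (5), $v_i=u+\hat v_i+u'$ with $u\in F$ and $\|u'\|\preceq\zeta$. The equations $\omega_l^\top v_i=0$ and (11) imply $\|u\|\preceq\epsilon_{i-1}$. We conclude that $\epsilon_i\le\Gamma\epsilon_{i-1}$, where $1\le\Gamma\preceq1$ and $\Gamma$ does not depend on $i$. Since $\Gamma^n\preceq1$, the induction continues up to $p$ and gives $\epsilon_p=O(\zeta)$.

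In particular, $(\omega_l^\top v_{l'})_{l,l'\le p}$ and its leading blocks have inverses of norm $O(1)$. So $c$ is well defined and $\|c-\bar x\|\preceq1$. As above, $\hat v_1,\dots,\hat v_p$ is a basis of $Y_+$ in which unit vectors have coordinates $O(1)$.

*Step 5: the set $\Xi$ passes close to $x^\circ$.* Write $x^\circ-\bar x=\sum\alpha_l\hat v_l$ and put $y=\bar x+\sum\alpha_lv_l$. Then $\|y-x^\circ\|\preceq\zeta$. The vectors $v_l$ with $k_l=2$ form a basis of $X$. Hence there is $u\in X$, with $\|u\|\preceq1$, such that $\omega_l^\top(c+u-y)=0$ whenever $k_l=2$.

If $k_l>2$, then (10) gives

$$\omega_l^\top(c-y)=-\beta_l-\omega_l^\top(y-\bar x)=O(\zeta),$$

while (5) and (11) give $\omega_l^\top u=O(\zeta)$. The vector $c+u-y$ lies in the span of the $v_l$, so its norm is $O(\zeta)$. Thus $\xi^*=c+u$ belongs to $\Xi$, and $\|\xi^*-x^\circ\|\preceq\zeta$.

*Step 6: accuracy of the planes.* Let $\xi\in\Xi$, $v=\xi-c$ and $x\in P$. By (5),

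$$\nu_s(c-\bar x)\preceq\zeta,\qquad\nu_s(v)\preceq e^{-9s/20}\le\zeta.$$

Hence $\Xi\subset\Omega_1$, and the procedure does not fail. Moreover, $\nu_s(x-\xi)\preceq1$, and (4) applies at level $s$ on $[c,\xi]$. For $u=v$ and for $u=x-\xi$ it gives

$$|\partial_v^3\partial_uG|\preceq e^{s-27s/20}\le\zeta\quad\text{on }[c,\xi].$$

These derivatives control the remainders of the cubic Taylor polynomial in the value at $\xi$ and in the derivative at $\xi$ along $x-\xi$. Adding the differencing errors, we get $a_\xi(x)-\ell_\xi(x)=O(\zeta)$. This proves (i).

Finally,

$$\ell_{\xi^*}(x)-\ell_{x^*}(x)=G(\xi^*)+\nabla G(\xi^*)^\top(x-\xi^*).$$

By (7), $G$ and its first derivatives along $\|\cdot\|$-unit vectors are $O(\zeta)$ at $x^\circ$. By (4), its second derivatives are $O(1)$ on $[x^\circ,\xi^*]$. Since $\|\xi^*-x^\circ\|\preceq\zeta$ and $\|x-\xi^*\|\preceq1$, the displayed quantity is $O(\zeta)$. This proves (ii). □

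## 4 The algorithm and its convergence properties

For each inequality, the algorithm keeps a centre $c_j\in\Omega_1$, a height $h_j>0$ and a stepsize $\rho_j\in\{1,2,4,\dots\}$. The index $j$ is called *slow* if $\rho_j=1$, and *fast* otherwise. An iteration tries to replace one of the heights by $h_je^{-\rho_j}$. It works with the tolerances

$$\theta_j=\frac{h_je^{-\rho_j}}{3(n+2)}.$$

Let $\|\cdot\|_j$ be the norm given by Lemma 3 for $(g_j,c_j,h_j)$, and put

$$P=\{x\in\mathcal D:\|x-c_j\|_j\le K_0,\ j=1,\dots,m\}. \tag{12}$$

By Lemma 2(i) and (iii), we can fix moderate numbers $K_0$ and $K_1$ such that

$$P\supset\{x\in\mathcal D:D_j(x,c_j)\le h_j\ \text{for all }j\},\qquad D_j(x,y)\le K_1h_j\quad(x,y\in P). \tag{13}$$

Let $\delta$ be given by Proposition 3 for this $K_1$. We then fix $S=q^C$ so large that Propositions 2 and 3 apply to all $s\ge S$, and that $h_je^{-S\rho_j/(2d^2)}\le\theta_j/8$. One more lower bound on $S$, of the same form, appears in the proof of Theorem 1.

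For a fast index, the Model Step supplies planes $a_{j,\xi}$, $\xi\in\Xi_j$, and we put $\tilde g_j=\max_{\xi\in\Xi_j}a_{j,\xi}$. For a slow index we put $\tilde g_j=g_j$. The following lemma treats the two kinds of index together, at a cost that does not depend on the stepsizes.

**Lemma 4** *Let $P\ne\emptyset$. With $q^C$ evaluations one can find $z\in P$, $\lambda\in\mathbb R$, and at most $n+2$ triples $(j_i,\xi_i,a_i)$ with weights $\mu_i\ge0$ of sum one, such that*

$$\tilde g_j(z)\le\lambda-\theta_j/2\quad\text{for all }j,\qquad\sum_i\mu_i(a_i+\theta_{j_i})\ge\lambda\quad\text{on }P. \tag{14}$$

*If $j_i$ is fast, then $\xi_i\in\Xi_{j_i}$ and $a_i=a_{j_i,\xi_i}$. If $j_i$ is slow, then $\xi_i\in P$ and $a_i$ is affine, with $|a_i-\ell_{j_i,\xi_i}|\le\theta_{j_i}/8$ on $P$.*

*Proof* Let $y\in P$, $0<\tau<1$ and $x\in(1-\tau)y+\tau P$. Then $D_j(x,y)\le\tau K_1h_j$ by convexity, so $D_j(y,x)\lesssim\tau h_j$ by Lemma 2(iii). Fix $\tau$, with $1/\tau$ moderate, so that $D_j(y,x)\le\theta_j/4$ for all slow $j$.

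Start with $P_0=P$, and measure volumes in the affine hull of $P$. Let $x_k$ be the centroid of $P_k$. For slow $j$, compute an affine function $a_j^k$ within $\theta_j/8$ of $\ell_{j,x_k}$ on $P$. Let $F_k$ be the maximum of the functions $a_j^k+\theta_j$ for slow $j$ and $\tilde g_j+\theta_j$ for fast $j$. Let $y_k$ minimize $F_k$ over the nonempty compact set

$$\{y\in P:x_k\in(1-\tau)y+\tau P\},$$

and put $\lambda_k=F_k(y_k)$. The choice of $\tau$ gives $\tilde g_j(y_k)\le\lambda_k-\theta_j/2$ for all $j$. The convex set

$$(1-\tau)\{y\in P:F_k(y)<\lambda_k\}+\tau P$$

does not contain $x_k$. It therefore lies in a closed halfspace of the affine hull whose boundary passes through $x_k$. Let $P_{k+1}$ be the part of $P_k$ in this halfspace.

By Grünbaum's theorem [8], such a cut retains at most the fraction $1-1/e$ of the volume. After $N=\lceil3n\ln(1/\tau)\rceil$ steps, $P_N$ contains no translate of $\tau P$. Let $\lambda$ be the least of the values $\lambda_k$, and let $z$ be the corresponding $y_k$. If some $y\in P$ had $F_k(y)<\lambda$ for all $k$, then $(1-\tau)y+\tau P$ would lie in $P_N$. Hence $\max_kF_k\ge\lambda$ on $P$. When $P$ is a single point, one step without a cut gives the same conclusion.

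The function $\max_kF_k$ is the maximum of a compact family of affine functions. By the minimax theorem, some convex combination of them is at least $\lambda$ on $P$. By Carathéodory's theorem, $n+2$ terms suffice. □

> **Algorithm FT**
>
> **Data.** $x_0\in\mathcal D$. For all $j$, set $c_j:=x_0$, $h_j:=2L$, $\rho_j:=1$.
>
> **Repeat**
>
> 1. Form $P$ by (12). If $P=\emptyset$, declare $\mathcal F=\emptyset$ and stop. Otherwise choose $\bar x\in P$.
> 2. For every fast $j$, call the Model Step $(g_j,\bar x,h_j,S\rho_j)$. If a call fails, go to 6.
> 3. Apply Lemma 4 and evaluate $g(z)$. If $g(z)\le0$, return $z$ and stop.
> 4. For each $i$, compute an affine $\hat\ell_i$ within $\theta_{j_i}/8$ of $\ell_{j_i,\xi_i}$ on $P$. Go to 6 unless both of the following tests hold:
>    - (A) $|\hat\ell_i-a_i|\le\theta_{j_i}/2$ on $P$ for all $i$;
>    - (B) $\lambda\ge0$.
> 5. *(Success.)* Choose $i$ maximizing $\mu_i\theta_{j_i}$, and let $j=j_i$. Set $c_j:=\xi_i$ and $h_j:=h_je^{-\rho_j}$, and then $\rho_j:=2\rho_j$. Start the next iteration.
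> 6. *(Failure.)* Set $\rho_j:=\max\{1,\rho_j/2\}$ for all $j$.

Write $\ell_i=\ell_{j_i,\xi_i}$ and $\Theta=\sum_i\mu_i\theta_{j_i}$. If test (A) holds, then (14) gives

$$\sum_i\mu_i\ell_i\ge\lambda-2\Theta\quad\text{on }P. \tag{15}$$

The index chosen in item 5 has $\mu_i>0$ and, before the update,

$$3\Theta\le\mu_ih_je^{-\rho_j}. \tag{16}$$

These relations show that a success is always justified, even when the models were built at irregular levels.

**Proposition 4** *At every iteration, $\ell_{j,c_j}\ge-h_j$ on $\mathcal F$ for all $j$. Consequently $\mathcal F\subset P$, and $g_j\ge-h_j$ on $\mathcal F$.*

*Proof* The inequality holds initially by Assumption 1. Consider a success and a point $x\in\mathcal F$. All tangent planes are nonpositive at $x$. For the chosen index, (15), test (B) and (16) give

$$\mu_i\ell_i(x)\ge-2\Theta\ge-\mu_ih_je^{-\rho_j},$$

so the inequality is preserved. The consequences follow from $\ell_{j,c_j}\le g_j\le0$ on $\mathcal F$ and from (13). □

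The algorithm does not know which inequality caused a failure, so it contracts all the stepsizes. The next lemma shows that this is affordable. For $0<\varepsilon\le L$, put

$$\Lambda(\varepsilon)=\ln\ln(16L/\varepsilon)>1.$$

**Lemma 5** *Let $Z_1,\dots,Z_m$ be fixed sets of at most $q^C$ real numbers. Suppose that all the heights are at least $\varepsilon$ at the start of each iteration. Suppose also that at each failure some fast index satisfies*

$$\operatorname{dist}(\ln h_j,Z_j)\le S\rho_j. \tag{17}$$

*Then there are at most $m^2q^C\Lambda(\varepsilon)$ iterations.*

*Proof* We disregard the last iteration, if there is one. The total decrease of $\ln h_j$ is at most $T=\ln(2L/\varepsilon)$, so $\rho_j\le2T$ throughout.

Charge each failure to a triple $(j,\bar t,\rho)$ with $\bar t\in Z_j$, $\rho=\rho_j\ge2$ and $|\ln h_j-\bar t|\le S\rho$. The failure reduces $\rho_j$ to $\rho/2$. Before the same triple is charged again, index $j$ must have a success with stepsize $\rho/2$, which lowers $\ln h_j$ by $\rho/2$. Each triple is therefore charged at most $4S+1$ times. It follows that the number $N_f$ of failures is at most $mq^C\log_2(2T)$.

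The sum $\sum_j\log_2\rho_j$ starts at zero and never exceeds $m\log_2(2T)$. A success raises it by one, and a failure lowers it by at most $m$. Hence there are at most $mN_f+m\log_2(2T)$ successes. □

We can now prove the main result.

**Theorem 1** *Let Assumptions 1 and 2 hold, and suppose that $f^*\le-\varepsilon<0$. Then Algorithm FT, which is not given $\varepsilon$, returns an exact solution of system (1) after at most*

$$m^3q^C\ln\ln(16L/\varepsilon)$$

*evaluations. Here $q=n+d+M+\ln(1/r)$ and $C$ is an absolute constant.*

*Proof* Fix $x^*\in\mathcal F$ and let $\sigma_j=\max_{\mathcal F}(-g_j)$. By Proposition 4, $x^*\in P$ and $\varepsilon\le\sigma_j\le h_j$ throughout. Let $Z_j$ consist of $\ln\sigma_j$ and of the points given by Proposition 2 for $g_j$ at $x^*$. An iteration uses at most $mq^C$ evaluations. By Lemma 5, it suffices to show that an iteration cannot be a failure when no fast index satisfies (17).

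In such an iteration, Propositions 2 and 3 apply to every fast index, with $\eta\le\theta_j/8$. No Model Step fails, and test (A) holds. Proposition 3(ii) for fast indices and convexity for slow ones, combined with (14), give

$$\ell_{j,x^*}(z)\le\lambda-3\theta_j/8\quad\text{for all }j. \tag{18}$$

It remains to consider the case $\lambda<0$. Then $g_j(z)<0$ for all slow $j$. If there is no fast index, the algorithm returns $z$.

Otherwise, let $k$ be a fast index with the largest stepsize, and put $x_\tau=x^*+\tau(z-x^*)$ for $0<\tau\le1$. Since $J_{x^*}(\tau v)\le\tau^2J_{x^*}(v)$, Lemma 1(ii) and (13) give $D_j(x_\tau,x^*)\le K_2\tau^2h_j$ for a moderate $K_2\ge1$. Together with (18), this yields

$$g_j(x_\tau)\le-3\tau\theta_j/8+K_2\tau^2h_j.$$

Take $\tau=\theta_k/(8K_2h_k)$. Because $k$ minimizes $\theta_j/h_j$, we get $g_j(x_\tau)\le-\tau\theta_j/4$ for all $j$. Hence $x_\tau\in\mathcal F$ and

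$$h_k\ge\sigma_k\ge\frac{h_ke^{-2\rho_k}}{288(n+2)^2K_2}\ge h_ke^{-S\rho_k},$$

provided that $S\ge2+\ln(288(n+2)^2K_2)$. Since $\ln\sigma_k\in Z_k$, the index $k$ satisfies (17), a contradiction. □

Subtracting a constant does not change the type. Theorem 1 therefore also applies to systems that are not strictly feasible.

**Corollary 1** *Let Assumptions 1 and 2 hold.*

(i) *Given $0<\varepsilon\le L$, at most $m^3q^C\Lambda(\varepsilon)$ evaluations suffice either to find $x\in\mathcal D$ with $f(x)\le\varepsilon$ or to establish that $\mathcal F=\emptyset$.*

(ii) *If $f^*\ne0$, then at most $m^3q^C\Lambda(|f^*|)$ evaluations suffice, without knowledge of $f^*$, either to solve (1) exactly or to establish that $\mathcal F=\emptyset$.*

*Proof* Point (i). Run Algorithm FT on the functions $g_j-\varepsilon$, with $2L$ in place of $L$. Allow it the number of evaluations that Theorem 1 gives for margin $\varepsilon$. If no point is returned, then $\mathcal F=\emptyset$.

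Point (ii). Define $\varepsilon_k$ by $\Lambda(\varepsilon_k)=2^k$ for $k=1,2,\dots$. At stage $k$, run Algorithm FT on $g$ with the budget for margin $\varepsilon_k$, and then apply (i) with $\varepsilon_k$. Stop when a solution is found or infeasibility is established. This happens at the latest when $\varepsilon_k<|f^*|$, and the budgets grow geometrically. □

In minimization problems the optimal value is unknown. Test (B) must then be replaced by a call to the algorithm itself.

**Theorem 2** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le L$. A point $x\in\mathcal D$ with $f(x)\le f^*+\varepsilon$ can be found with at most $m^5q^C\Lambda(\varepsilon)^2$ evaluations.*

*Proof* Remove the stopping test from item 3 of Algorithm FT. Replace (B) by the following test, which is performed only if (A) holds.

(B′) We have $\lambda\ge-L$, and the original algorithm, applied to the functions $g_j-\lambda-\Theta$, returns a point $x$ within the budget of Theorem 1 for margin $\Theta$.

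The modified algorithm returns this $x$ as soon as a success produces a height of at most $\varepsilon$.

Let $x^*$ minimize $f$ on $\mathcal D$. We claim that $D_j(x^*,c_j)\le h_j$ throughout, so that $x^*\in P$. This is true initially. Suppose that it is true at the start of an iteration and that (A) holds. Then (15) gives $\lambda\le f^*+2\Theta$. As $\Theta\le L$, the functions in (B′) satisfy Assumption 1 with $5L$ in place of $L$.

At a success, $f(x)\le\lambda+\Theta$ and $\ell_i(x^*)\le f^*-D_{j_i}(x^*,\xi_i)$. Hence (15) gives

$$f(x)-f^*+\sum_i\mu_iD_{j_i}(x^*,\xi_i)\le3\Theta.$$

By (16), the new height bounds both $f(x)-f^*$ and the new value of $D_j(x^*,c_j)$. This proves the claim and the correctness of the output.

Let $Z_j$ be given by Proposition 2 for $g_j$ at $x^*$, and suppose that no fast index satisfies (17). As before, no Model Step fails, and both (A) and (18) hold. If $\lambda<f^*$, then $\ell_{j,x^*}(z)<f^*$ for every $j$. This would give $f(x^*+\tau(z-x^*))<f^*$ for small $\tau>0$, which is impossible. Thus $\lambda\ge f^*\ge-L$. The system in (B′) then has margin at least $\Theta$, and the iteration is a success.

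By Lemma 5 there are at most $m^2q^C\Lambda(\varepsilon)$ iterations. In each of them $h_j>\varepsilon$ and $\rho_j\le2\ln(2L/\varepsilon)$, so

$$\Theta\ge\frac{\varepsilon^3}{12(n+2)L^2}.$$

Each test (B′) therefore costs at most $m^3q^C\Lambda(\varepsilon)$ evaluations. □

**Corollary 2** *Let $g_0,g_1,\dots,g_m$ satisfy Assumptions 1 and 2, let $\mathcal F\ne\emptyset$, and let $0<\varepsilon\le L$. With at most $m^5q^C\Lambda(\varepsilon)^2$ evaluations one can find $x\in\mathcal D$ such that*

$$g_0(x)\le\min_{\mathcal F}g_0+\varepsilon,\qquad g_j(x)\le\varepsilon\quad(j=1,\dots,m).$$

*No constraint qualification is required.*

*Proof* Apply Theorem 2 to $g_0$ and the functions $3Lg_j/\varepsilon-L$, $j\ge1$. They have the same type, and they satisfy Assumption 1 with $4L^2/\varepsilon$ in place of $L$. Their maximum equals $g_0$ on $\mathcal F$. At the output it is therefore at most $\min_{\mathcal F}g_0+\varepsilon\le2L$, which gives both inequalities. □

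## 5 A lower bound

The dependence on the margin in Theorem 1 cannot be improved, even for one strongly convex inequality in one variable. The proof is an adversary argument of the kind used for root-finding in [3].

**Proposition 5** *Let $n=m=1$, $\mathcal D=[-1/4,1/4]$, $r=1/12$, $d=M=2$, $L=3$ and $0<\varepsilon<1$. A deterministic algorithm that solves all systems with margin $\varepsilon$ satisfying Assumptions 1 and 2 needs at least $\log_6\ln(1/\varepsilon)-2$ evaluations in the worst case.*

*Proof* Let $\psi$ be a polynomial such that $\psi(x)-x$ and its first four derivatives are bounded by $1/10$ on $\Omega=[-1/2,1/2]$. Then $g=\psi^2-\varepsilon$ has $g''\ge3/2$ and $|g'''|+|g^{(4)}|\le2$, and it satisfies both assumptions. Since $\psi$ has a zero in $\mathcal D$, the margin is $\varepsilon$.

Put $\psi_0(x)=x$ and $\delta_k=\exp(-6^k)$. We answer the $k$th query $x_k$ using a polynomial $\psi_k$ that agrees with $\psi_{k-1}$ at the earlier queries and satisfies $|\psi_k(x_k)|\ge\delta_k$.

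If $|x_k-x_i|\le\delta_i/4$ for some $i<k$, take $\psi_k=\psi_{k-1}$. Then $|\psi_k(x_k)|\ge\delta_i/2\ge\delta_k$. Otherwise take

$$\psi_k(x)=\psi_{k-1}(x)\pm e^{-4k}\prod_{i<k}(x-x_i).$$

For one of the signs, $|\psi_k(x_k)|\ge e^{-4k}\prod_{i<k}(\delta_i/4)\ge\delta_k$. Every $\psi_k$ is admissible, because $\sum_kk^4e^{-4k}<1/10$.

If the algorithm stops after $N$ evaluations, treat its output as query $N+1$. The output can be feasible for $\psi_{N+1}^2-\varepsilon$ only if $\delta_{N+1}^2\le\varepsilon$. This gives the stated bound. □

## 6 Conclusions

For convex inequalities of finite type, and in particular for convex analytic inequalities, the finite termination established in [12] can be achieved with a number of evaluations that is doubly logarithmic in the margin. This order is optimal for deterministic algorithms on the class. The factor in front of it is polynomial in the size and in the type of the system, however degenerate the solutions are.

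Three questions remain open. We do not know whether the square in Theorem 2 can be removed. Algorithm FT samples a neighbourhood of $\mathcal D$, whereas the method of [12] stays inside $\mathcal D$, and we do not know whether the same bound holds under that restriction. Finally, it is open whether the arithmetic work can be made polynomial in $n$, $m$, $d$ and $\ln\ln(1/\varepsilon)$.
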